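# Sharp Discount Thresholds for Learning Classifier Systems Value Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**

Drugowitsch and Barry proved that Value Iteration in Learning Classifier Systems (LCS) converges under accuracy-based mixing, provided that the mixing operator is increasing, which they conjectured. We show that the conjecture is false, and replace the conditional theorem by an unconditional one with a matching converse. We determine the critical discount factor, up to absolute constants, for every mixing exponent, classifier size and overlap, and we find it exactly in several cases. In particular, for the standard exponent, classifiers of size at most $n$ and at most two classifiers per state, convergence is guaranteed if and only if $\gamma\le 1/(1+\sqrt{n-1})$. No other non-constant weighting of the mean squared errors avoids such a restriction. However, if accuracy is measured by the range of the matched values, there is a mixing rule that converges for every $\gamma<1$, with an error controlled by the best classifier at each state.

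## 1 Introduction

In [5], Drugowitsch and Barry study Value Iteration for a fixed population of averaging classifiers. They prove convergence for constant mixing weights, which is a case of the averagers of Gordon [8] (see also [13]). Their main result [5, Thm. 3.11] concerns weights proportional to $\varepsilon_k^{-\nu}$, where $\varepsilon_k$ is the current mean squared error of classifier $k$ and the standard exponent is $\nu=1$. It gives convergence on the condition that the resulting operator is increasing [5, Conj. 3.10]. Stability is taken up again in [4, Ch. 9], but we know of no later proof or refutation of the conjecture, nor of an unconditional convergence theorem for this iteration.

The question matters because this iteration is a deterministic model of learning in accuracy-based LCS, and known counterexamples do not decide it. Those in [16] carry the divergence of linear function approximation over to a different LCS update, and those in [3, 17] use a sampling distribution that changes with the policy. The closest analogue is the work of Asadi and Littman [1] on averaging over actions. They show that value-dependent Boltzmann weights can create several fixed points, and propose a non-expansive substitute.

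We begin by relating convergence for a given population to a Lipschitz constant. Next we show that, for $\nu\ne\frac12$, the conjecture holds only for populations in which the errors have no influence on the result. The main part of the paper then evaluates the Lipschitz constant for classifiers of size at most $n$, with at most $m$ matching any state. This gives Theorem 3.10: the critical discount factor is zero for $\nu<\frac12$, and of order $\nu^{-1}n^{-1/2}m^{-1/(2\nu)}$ otherwise. We obtain its leading constant as $m\to\infty$, and its exact value for $\nu=\frac12$ and for $\nu=1$, $m=2$. Finally, we show that other uses of the mean squared error fail as well, and give an accuracy-based rule that always converges.

## 2 LCS Value Iteration

This section fixes the notation and introduces the two population parameters on which our results depend.

### 2.1 The DP Update

Let $S$ be a set of $N$ states and $\gamma\in(0,1)$ the discount factor. A *problem* consists of a finite action set, transition probabilities $p_{ij}(a)$ and rewards $r_{ij}(a)$. Its Dynamic Programming (DP) update is

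$$(TV)(i)=\max_a\sum_{j}p_{ij}(a)\big(r_{ij}(a)+\gamma V(j)\big).$$

With a single action this becomes $TV=r+\gamma PV$, for a reward vector $r$ and a stochastic matrix $P$.

We write $e$ for the all-ones vector and $e_i$ for the unit vectors. The DP update satisfies $T(V+ce)=TV+\gamma ce$ and $\|TU-TW\|_\infty\le\gamma\|U-W\|_\infty$ [2, Ch. 2]. A map is *increasing* if it preserves the componentwise order. An increasing map that commutes with the shifts $V\mapsto V+ce$ is a non-expansion in the maximum norm [5, Lemma 3.2].

### 2.2 Averaging Classifiers and Their Mixing

A *population* consists of the state set, a positive sampling distribution $\pi$, and non-empty matched sets $S_1,\dots,S_K$ that cover $S$. Let $M(i)=\{k:i\in S_k\}$, and put

$$p_k(j)=\frac{\pi(j)}{\pi(S_k)},\qquad \langle U,W\rangle_k=\sum_{j\in S_k}p_k(j)U(j)W(j),$$

with associated seminorm $\|\cdot\|_k$. When approximating $V$, classifier $k$ has prediction $v_k=\langle V,e\rangle_k$ and error $\varepsilon_k=\sigma_k^2$, where $\sigma_k=\|V-v_ke\|_k$.

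A *mixing operator* is a map $\mathcal A:\mathbb R^N\to\mathbb R^N$ that commutes with shifts, and whose $i$th component $\mathcal A_iV$ is a convex combination of the $v_k$ with $k\in M(i)$. It *defers to exact classifiers* if $\mathcal A_iV=V(i)$ whenever $\sigma_k=0$ for some $k\in M(i)$.

Accuracy-based mixing with exponent $\nu>0$ is the mixing operator

$$\mathcal C_iV=\sum_{k\in M(i)}\psi_kv_k,\qquad \psi_k=\frac{\sigma_k^{-2\nu}}{\sum_{j\in M(i)}\sigma_j^{-2\nu}}.$$

Where an error vanishes, we let $\mathcal C$ defer to the exact classifier. This makes $\mathcal C$ continuous: as such a vector $V$ is approached, the inexact classifiers lose all their weight, and the predictions of the others tend to $V(i)$. Note also that $\mathcal C(cV)=c\,\mathcal CV$ for all real $c$.

LCS Value Iteration is

$$\tilde V_{t+1}=\mathcal CT\tilde V_t. \tag{1}$$

As in [5, App. B], the errors are those of the vector being approximated, so (1) is the iteration [5, Eq. (2)] with mean squared errors. We say that an iteration *converges* if it has a unique fixed point and approaches it from every initial vector.

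### 2.3 Size and Overlap

For real $n\ge2$ and integer $m\ge2$, let $\mathcal P(n,m)$ be the class of populations in which

1. $|M(i)|\le m$ for all $i$, and
2. $p_k(i)\ge1/n$ whenever $k\in M(i)$ and $|M(i)|\ge2$.

We call $n$ the *size* and $m$ the *overlap*. Under uniform sampling, the second condition holds if no classifier matches more than $n$ states. The numbers $N$ and $K$ are unrestricted, and every population belongs to some such class.

Throughout, $R=\sqrt{n-1}$ and $\alpha=1/(2\nu)$. For $\nu>\frac12$ we will need the constant

$$\kappa_\nu=2\nu\max_{0\le h\le1}h^{1+\alpha}(1-h)^{1-\alpha}=\frac\nu2(1+\alpha)^{1+\alpha}(1-\alpha)^{1-\alpha}.$$

It satisfies $\nu/2\le\kappa_\nu\le2\nu$, and $\kappa_1=3\sqrt3/8$.

## 3 Convergence Thresholds

We first treat a single population, and then turn to the worst case over $\mathcal P(n,m)$.

### 3.1 Contraction in Span

Shifts do not affect the errors, so it is natural to measure distances by the span $\mathrm{sp}(V)=\max_iV(i)-\min_iV(i)$, a standard tool in DP [10, Sec. 6.6]. It is a norm on the quotient $\mathbb R^N/\mathbb Re$.

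**Definition 3.1.** For a mixing operator $\mathcal A$, let $L(\mathcal A)$ and $L_\infty(\mathcal A)$ be its least Lipschitz constants, possibly infinite, in the span and in the maximum norm.

As $\mathrm{sp}(V)=2\min_c\|V-ce\|_\infty$, we have $L\le L_\infty$ and $\mathrm{sp}(TU-TW)\le\gamma\,\mathrm{sp}(U-W)$. The following two elementary lemmas resemble the two halves of the small-gain theorem of control theory.

**Lemma 3.1.** *Let $\mathcal A$ be a mixing operator with $\gamma L(\mathcal A)>1$. Then $\mathcal AT$ has an orbit of period two for some single-action problem, and two distinct fixed points for another.*

*Proof.* Choose $U,W$ such that $H=U-W$ and $D=\mathcal AU-\mathcal AW$ satisfy $\gamma\,\mathrm{sp}(D)>\mathrm{sp}(H)>0$, and let $s\in\{-1,1\}$. For a suitable $c$, all components of $sH+ce$ lie in $[\gamma\min D,\gamma\max D]$. Hence $\gamma PD=sH+ce$ for some stochastic matrix $P$. Adding $\frac{c}{s-\gamma}e$ to $U$ adds the same vector to $H$ and $D$, after which $\gamma PD=sH$.

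For $s=-1$, take $r=U-\gamma P\mathcal AW$. Then $T\mathcal AW=U$ and $T\mathcal AU=W$, so $\mathcal AT$ exchanges the distinct vectors $\mathcal AU$ and $\mathcal AW$. For $s=1$, take $r=W-\gamma P\mathcal AW$. Then $\mathcal AT$ fixes both. □

The two fixed points persist if the update is damped, or if the errors are delayed as in [5, Sec. 3.7]. Such changes therefore cannot restore a unique limit.

**Lemma 3.2.** *Let $\mathcal A$ be a continuous mixing operator such that $\gamma\,\mathrm{sp}(\mathcal AU-\mathcal AW)<\mathrm{sp}(U-W)$ whenever $\mathrm{sp}(U-W)>0$. Then the iteration of $F=\mathcal AT$ converges for every problem.*

*Proof.* Since $F(V+ce)=FV+\gamma ce$, the map $F$ acts on the quotient, where it strictly decreases all positive distances. Since $\|FV\|_\infty\le\|T0\|_\infty+\gamma\|V\|_\infty$, every large closed ball about the origin is invariant, and its image in the quotient is compact.

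By Edelstein's theorem [6], a self-map of a compact metric space that strictly decreases positive distances has a unique fixed point, which attracts all orbits. Hence all orbits in the quotient converge to a single fixed class. A representative $V$ satisfies $FV=V+ce$ for some $c$, so $\tilde V^*=V+\frac c{1-\gamma}e$ is a fixed point of $F$.

Any orbit can now be written as $\tilde V^*+d_t+c_te$ with $d_t\to0$, and

$$(c_{t+1}-\gamma c_t)e=F(\tilde V^*+d_t)-\tilde V^*-d_{t+1}\to0.$$

As $\gamma<1$, this gives $c_t\to0$. □

**Theorem 3.3.** *Fix a population. Iteration (1) converges for every problem if $\gamma L(\mathcal C)<1$, and fails to converge for some problem if $\gamma L(\mathcal C)>1$. For integer $\nu$, it converges for every problem if and only if $\gamma L(\mathcal C)\le1$.*

*Proof.* Only the case of integer $\nu$ and $L=L(\mathcal C)=1/\gamma>1$ remains. Suppose that the hypothesis of Lemma 3.2 fails at $U,W$, and put $H=U-W$. Then for suitable $i,j$ the function

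$$G(x)=\mathcal C_i(W+xH)-\mathcal C_j(W+xH)$$

satisfies $G(1)-G(0)=L\,\mathrm{sp}(H)>0$. It is also Lipschitz with this constant, and so is affine on $[0,1]$.

For integer $\nu$, $G$ agrees with a rational function outside a finite set. Being continuous, it is therefore affine on all of $\mathbb R$, with slope $L\,\mathrm{sp}(H)$. This contradicts $|G(x)|\le\mathrm{sp}(W)+|x|\,\mathrm{sp}(H)$. □

An increasing $\mathcal C$ has $L(\mathcal C)\le1$, so Theorem 3.3 contains [5, Thm. 3.11].

### 3.2 The Increasing Property

Call a population *degenerate* if, for each state $i$, either some matched set equals $\{i\}$, or all sets $S_k$ with $k\in M(i)$ coincide. For such a population, $\mathcal C$ is multiplication by a fixed stochastic matrix.

**Theorem 3.4.** *For $\nu\ne\frac12$, the operator $\mathcal C$ is increasing if and only if the population is degenerate. For $\nu<\frac12$, every other population has $L(\mathcal C)=\infty$.*

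*Proof.* A stochastic matrix is increasing, so suppose that state $i$ violates the definition of degeneracy. Then some state $l\ne i$ is matched by some, but not all, classifiers in $M(i)$. Let $V_x=e_i+xe_l$ and $x\to\infty$.

The classifiers in $M(i)$ that do not match $l$ have constant predictions and constant positive errors. Let $c$ be their accuracy-weighted mean prediction. The others have $v_k\sim p_k(l)x$ and $\sigma_k^2\sim p_k(l)(1-p_k(l))x^2$, with $0<p_k(l)<1$. Therefore

$$\mathcal C_iV_x-c\sim\beta x^{1-2\nu}\qquad\text{for some }\beta>0.$$

If $\nu>\frac12$, this difference is eventually positive and tends to zero, so $\mathcal C$ is not increasing.

If $\nu<\frac12$, then $\mathcal C_iV_x-\mathcal C_i(xe_l)=\mathcal C_iV_x\to\infty$. On the other hand, $\mathcal C_l$ is smooth near $e_l$, because either $\{l\}$ is a matched set, or all classifiers in $M(l)$ have positive error at $e_l$. Thus

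$$\mathcal C_lV_x-\mathcal C_l(xe_l)=x\big(\mathcal C_l(e_l+e_i/x)-\mathcal C_le_l\big)$$

stays bounded. As $\mathrm{sp}(V_x-xe_l)=1$, we get $L(\mathcal C)=\infty$. In particular, $\mathcal C$ is not increasing. □

Lemma 3.8 below shows that the conjecture also fails for $\nu=\frac12$. A convergence theorem must therefore quantify how much $\mathcal C$ can expand.

### 3.3 Bounds on the Expansion

Take a population in $\mathcal P(n,m)$, a state $i$ with $|M(i)|\ge2$, and a vector $V$ with $\sigma_k>0$ for all $k\in M(i)$. Let $\Delta$ be the derivative of $\mathcal C_i$ at $V$ in a direction $H$ with $\|H\|_\infty\le1$. Sums over classifiers will range over $M(i)$. Define

$$z_k=\frac{V-v_ke}{\sigma_k},\quad \zeta_k=\frac{e_i}{p_k(i)}-e,\quad a_k=z_k(i),\quad b_k=\langle H,z_k\rangle_k,\quad \mu_k=\langle H,e\rangle_k.$$

We have $\langle\zeta_k,U\rangle_k=U(i)-\langle U,e\rangle_k$ for every $U$, and $\|\zeta_k\|_k^2=1/p_k(i)-1\le R^2$. Moreover, $e$ and $z_k$ are orthonormal under $\langle\cdot,\cdot\rangle_k$. Hence

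$$|a_k|\le R,\qquad \mu_k^2+b_k^2\le1. \tag{2}$$

The first bound is Samuelson's inequality [11]. We now rewrite the Jacobian of [5, App. B] in these variables.

**Lemma 3.5.** *We have*

$$\Delta=\sum_k\psi_k\mu_k+2\nu\Big[\sum_k\psi_ka_kb_k-\Big(\sum_k\psi_k\sigma_ka_k\Big)\Big(\sum_k\frac{\psi_kb_k}{\sigma_k}\Big)\Big]. \tag{3}$$

*If $\lambda\ge1$ and $\Delta\le\lambda$ for all such $i,V,H$, then $L_\infty(\mathcal C)\le\lambda$.*

*Proof.* The derivatives of $v_k$, $\sigma_k$ and $\psi_k$ are $\mu_k$, $b_k$ and $-2\nu\psi_k\big(b_k/\sigma_k-\sum_j\psi_jb_j/\sigma_j\big)$, respectively. The last of these sum to zero, so substituting $v_k=V(i)-\sigma_ka_k$ gives (3).

Replacing $H$ by $-H$ shows that $|\Delta|\le\lambda$. Along any line, each $\sigma_k^2$ is a polynomial. If it vanishes identically for some $k\in M(i)$, then $\mathcal C_iV=V(i)$ on that line. Otherwise the derivative bound holds outside a finite set, and by continuity it can be integrated. If $|M(i)|=1$, then $\mathcal C_i$ is a fixed average and has constant 1. □

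A special case will be used repeatedly. Suppose that classifier 1 has weight $h$, and that the other $m-1$ matching classifiers share the values $\sigma_2,a_2,b_2,\mu_2$. Then (3) becomes

$$\Delta=h\mu_1+(1-h)\mu_2+2\nu h(1-h)(a_1-\tau a_2)\Big(b_1-\frac{b_2}{\tau}\Big),\qquad \tau=\frac{\sigma_2}{\sigma_1}=\Big(\frac{(m-1)h}{1-h}\Big)^{\alpha}. \tag{4}$$

**Lemma 3.6.** *For every population in $\mathcal P(n,m)$, the constant $L_\infty(\mathcal C)$ is at most*

1. $\sqrt{1+R^2(m-1)^2}$ *if $\nu=\frac12$;*
2. $\kappa_\nu R(m-1)^\alpha+4\nu R+1$ *if $\nu>\frac12$;*
3. $1+R\sqrt m$ *if $\nu=1$;*
4. $1+R$ *if $\nu=1$ and $m=2$.*

*Proof.* By Lemma 3.5 it suffices to bound $\Delta$. Note that $\sigma_k$ is proportional to $\psi_k^{-\alpha}$.

1\. Here (3) reads

$$\Delta=\sum_k\psi_k\Big[\mu_k+b_k\Big(a_k-\psi_k\sum_ja_j\Big)\Big].$$

The inner bracket has modulus at most $R\big(1-\psi_k+(m-1)\psi_k\big)\le R(m-1)$. The claim follows from (2) and the Cauchy–Schwarz inequality.

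2\. By (2) and (3),

$$\Delta\le1+2\nu R+2\nu R\Big(\sum_k\psi_k^{1-\alpha}\Big)\Big(\sum_k\psi_k^{1+\alpha}\Big).$$

Lemma A.1 bounds the product of the two sums by $1+\kappa_\nu(m-1)^\alpha/(2\nu)$.

3\. Put $d_k=(\mathcal C_iV-v_k)/\sigma_k=a_k+(\mathcal C_iV-V(i))/\sigma_k$. Then (3) gives

$$\Delta=\sum_k\psi_k(\mu_k+2d_kb_k)=H(i)+\sum_k\psi_k\langle H-\mu_ke,\;2d_kz_k-\zeta_k\rangle_k.$$

Here $\|H-\mu_ke\|_k\le1$, and

$$\|2d_kz_k-\zeta_k\|_k^2\le R^2+4d_k(d_k-a_k)=R^2+4\big(\mathcal C_iV-V(i)\big)\frac{d_k}{\sigma_k}.$$

For $\nu=1$, the definition of $\mathcal C$ says that $\sum_kd_k/\sigma_k=0$. These squared norms thus sum to at most $mR^2$, so each norm is at most $R\sqrt m$.

4\. This needs a finer estimate, which is given in Appendix B. □

### 3.4 Oscillating Populations

We now construct populations that match these bounds. A state is called *private* if only one classifier matches it. The first construction also shows that failure does not require a mismatch between sampling and transitions.

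**Lemma 3.7.** *For $\nu>\frac12$, some population in $\mathcal P(n,m)$ has $L_\infty(\mathcal C)\ge\kappa_\nu R(m-1)^\alpha$. If $\gamma\kappa_\nu R(m-1)^\alpha>1$, then for this population (1) has an orbit of period two in a single-action problem for which $\pi$ is stationary.*

*Proof.* Let classifier 1 match two states $i,i'$, each of sampling weight 1 before normalisation. To each of the two, attach $m-1$ further classifiers, each matching that state and one private state of weight $n-1$. Let $V_x$ equal $x$ at $i$, $-x$ at $i'$, $1$ at the private states attached to $i$, and $-1$ at the others. Put $G(x)=\mathcal C_iV_x$.

For $0<x<1$ and $H=e_i-e_{i'}$, formula (4) applies with

$$(a_1,b_1,\mu_1)=(1,1,0),\qquad(a_2,b_2,\mu_2)=\Big(-R,-\frac Rn,\frac1n\Big),\qquad\tau=\frac{(1-x)R}{nx}.$$

Thus

$$G'(x)\ge2\nu h(1-h)\tau R=2\nu R(m-1)^\alpha h^{1+\alpha}(1-h)^{1-\alpha}.$$

As $x$ varies, $h$ takes every value in $(0,1)$. Hence $G'(x_0)\ge\kappa_\nu R(m-1)^\alpha$ for some $x_0$.

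Suppose that this bound exceeds $1/\gamma$. Since $|G(x)|\le\max(1,|x|)$, the intermediate value theorem gives $x_1>x_0$ with $\gamma\big(G(x_1)-G(x_0)\big)=x_1-x_0$. Let the transitions exchange $i$ and $i'$, and send each private state to a uniformly chosen private state. They preserve $\pi$. Take $r=V_c$ with $c=x_1+\gamma G(x_0)$.

By symmetry, $\mathcal C_{i'}V_x=-G(x)$, and $\mathcal CV_x$ sums to zero over the private states. Therefore $T\mathcal CV_x=V_{c-\gamma G(x)}$, and $\mathcal CT$ exchanges the distinct vectors $\mathcal CV_{x_0}$ and $\mathcal CV_{x_1}$. □

**Lemma 3.8.** *For $\nu=\frac12$, some population in $\mathcal P(n,m)$ has $L_\infty(\mathcal C)\ge\sqrt{1+R^2(m-1)^2}$.*

*Proof.* Let $S_k=\{0,k\}$ for $k=1,\dots,m$. Choose $\pi$ such that $p_1(0)=(1+\mu)/2$ with $\mu\in(0,1)$, and $p_k(0)=1/n$ for $k\ge2$. Take $V(1)<V(0)<V(2)=\dots=V(m)$ and $H=e-2e_1$.

At state 0 we have $a_1>0$, $b_1=\sqrt{1-\mu^2}$, $\mu_1=\mu$ and $(a_2,b_2,\mu_2)=(-R,0,1)$. By (4),

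$$\Delta\ge h\mu+h^2R(m-1)\sqrt{1-\mu^2}.$$

Set $\mu=\big(1+R^2(m-1)^2\big)^{-1/2}$ and let $V(1)\to V(0)$, so that $h\to1$. □

For the standard exponent, the oscillation can be made to occur from almost every initial vector.

**Lemma 3.9.** *For $\nu=1$, some population in $\mathcal P(n,2)$ has $L_\infty(\mathcal C)\ge1+R$. If $\gamma(1+R)>1$, then for this population there is a deterministic single-action problem in which the iterates (1) have no limit for any initial vector outside one hyperplane.*

*Proof.* Let two classifiers share a state $i$ of weight 2. Give each of them two private states, of weights $n-2$ and $n$, omitting the first if $n=2$. Let $H=-1$ on the private states of weight $n$, and $H=1$ elsewhere. For both classifiers, $H$ and $\zeta_k/R$ have mean 0, norm 1 and inner product $1/R$. Hence

$$w_k=\frac{\zeta_k/R+H}{\sqrt{2+2/R}}$$

has mean 0 and norm 1, and the numbers

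$$a=w_k(i)=\frac{R+1}{\sqrt{2+2/R}},\qquad b=\langle w_k,H\rangle_k=\frac{1+1/R}{\sqrt{2+2/R}}$$

satisfy $2ab=1+R$.

Let $V=w_1-ae$ on $S_1$ and $V=ae-w_2$ on $S_2$. Both give $V(i)=0$. For $V+xH$, the predictions are $-a$ and $a$, with errors $1+2bx+x^2$ and $1-2bx+x^2$. Therefore

$$\mathcal C_i(V+xH)=g(x):=\frac{(1+R)x}{1+x^2},$$

and $g'(0)=1+R$ proves the first claim.

Now add a disjoint copy of the population with shared state $i'$. Extend $V$ to it by $V$, and $H$ by $-H$. Let $r=V$, and let state $j$ move to $i'$ if $H(j)=1$, and to $i$ otherwise. With $y_t=\big(\tilde V_t(i)-\tilde V_t(i')\big)/2$, the vector $T\tilde V_t$ is a shift of $V-\gamma y_tH$. Hence

$$y_{t+1}=-g(\gamma y_t). \tag{5}$$

Let $\theta=\gamma(1+R)>1$ and $y_0\ne0$. The signs of $y_t$ alternate, while $u_t=\gamma|y_t|$ follows the map $u\mapsto\theta u/(1+u^2)$. In the variable $\log u$, this map has derivative $(1-u^2)/(1+u^2)\in(-1,1)$. So $u_t$ tends to the positive fixed point $\sqrt{\theta-1}$, and $y_t$ has no limit. □

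Splitting the private states into equal parts turns these into examples with uniform sampling and at most $n$ states per classifier. This works for integer $n$ in Lemma 3.7, and for even $n$ in Lemma 3.9.

For $n=2$, four states suffice. Take uniform sampling, classifiers $\{1,2\},\{2,3\},\{3,4\}$, and transitions $1\to2$, $2\to3$, $3\to2$, $4\to3$. Let $V=(-3,-1,1,3)'$, $H=(-1,1,-1,1)'$ and $r=V-\gamma H$. With $g(x)=2x/(1+x^2)$ we find

$$\mathcal C(V+xH)=\big(-2,\;g(x)-1,\;1-g(x),\;2\big)'.$$

Thus $y_t=\big(\tilde V_t(3)-\tilde V_t(2)\big)/2-1$ obeys (5), and the iteration started at zero oscillates forever for every $\gamma>\frac12$. On such a chain of pairs, the mixing formula is the van Albada slope limiter of numerical fluid dynamics [14]. For $\nu=\frac12$ it is van Leer's limiter [15].

### 3.5 The Critical Discount Factor

Let $\Lambda=\Lambda(\nu,n,m)$ be the supremum of $L_\infty(\mathcal C)$ over $\mathcal P(n,m)$. The preceding lemmas combine to give our main result.

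**Theorem 3.10.** *The critical discount factor of LCS Value Iteration on $\mathcal P(n,m)$ is $1/\Lambda$, in the following sense.*

- *If $\gamma\Lambda<1$, then for every population in the class and every problem, (1) has a unique fixed point $\tilde V^*$, and*
$$\|\tilde V_t-\tilde V^*\|_\infty\le(\gamma\Lambda)^t\|\tilde V_0-\tilde V^*\|_\infty.$$
- *If $\gamma\Lambda=1$ and $\nu$ is an integer, then (1) still converges for every such population and problem.*
- *If $\gamma\Lambda>1$, then some population in the class has an orbit of period two for one single-action problem, and two fixed points for another.*

*The constant $\Lambda$ is as follows.*

1. *For $0<\nu<\frac12$, $\Lambda=\infty$.*
2. *For $\nu=\frac12$, $\Lambda=\sqrt{1+(n-1)(m-1)^2}$.*
3. *For $\nu>\frac12$,*
$$0\le\Lambda-\kappa_\nu\sqrt{n-1}\,(m-1)^{1/(2\nu)}\le1+4\nu\sqrt{n-1}.$$
4. *For $\nu=1$ we also have $\Lambda\le1+\sqrt{(n-1)m}$, and $\Lambda(1,n,2)=1+\sqrt{n-1}$.*

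*Proof.* If $\gamma\Lambda<1$, then $\mathcal CT$ is a contraction in the maximum norm with modulus $\gamma\Lambda$. The case $\gamma\Lambda=1$ follows from Theorem 3.3 and $L\le L_\infty$.

If $\gamma\Lambda>1$, choose a population and vectors with $\gamma\|\mathcal CU-\mathcal CW\|_\infty>\|U-W\|_\infty$. Two disjoint copies of this population again form a member of the class. On it, the difference between $(U,W)$ and $(W,U)$ has span $2\|U-W\|_\infty$, and the difference between their images has span $2\|\mathcal CU-\mathcal CW\|_\infty$. Hence Lemma 3.1 applies.

Item 1 is Theorem 3.4 applied to the four-state population above, which lies in every class. Items 2–4 follow from Lemmas 3.6–3.9. □

Since $\nu/2\le\kappa_\nu\le2\nu$, we obtain for all $\nu\ge\frac12$ and all $n,m$ that

$$\frac12\le\frac{\Lambda}{\nu\sqrt{n-1}\,(m-1)^{1/(2\nu)}}\le8.$$

For fixed $\nu$, item 3 is asymptotically exact as $m\to\infty$, uniformly in $n$. For example, $\Lambda(1,n,m)\sim\frac{3\sqrt3}{8}\sqrt{(n-1)m}$.

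### 3.6 Other Error-based Mixing

One might hope that a floor on the errors, or an exponential weighting, would give a guarantee independent of classifier size. Five states are enough to rule this out. Let $S_1=\{0,1,2\}$ and $S_2=\{0,3,4\}$, where state 0 has weight 2 and the other states have weight $n-1$. This population lies in $\mathcal P(n,2)$. A mixing operator on it is determined by the weight $f$ of classifier 2 at state 0.

**Theorem 3.11.** *Suppose that either*

1. *$f=f(\sigma_1,\sigma_2)$ is a function that does not depend on $n$ and is not constant on $(0,\infty)^2$, or*
2. *$f=f(v_2-v_1,\sigma_1,\sigma_2)$, and the operator defers to exact classifiers.*

*Then the operator has $L\ge c\sqrt{n-1}$, with $c>0$ independent of $n$. Hence, for every $\gamma\in(0,1)$ and all large $n$, its Value Iteration fails to converge for some problem.*

*Proof.* Put $\rho=\sqrt{n/(n-1)}\le\sqrt2$ and

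$$U(s,t)=(0,\;\rho s,\;-\rho s,\;nt/R,\;nt/R)',\qquad s,t\ge0.$$

This vector has $(v_1,v_2)=(0,Rt)$ and $(\sigma_1,\sigma_2)=(s,t)$. Changing $s$ to $s'$ changes it by a vector of span $2\rho|s-s'|$, and changes its image only at state 0.

In case 1, after exchanging the classifiers if necessary, we have $f(s,t)\ne f(s',t)$ for some $s,s',t>0$. Then

$$L\ge \frac{Rt\,|f(s,t)-f(s',t)|}{2\rho|s-s'|}.$$

In case 2, consider also $W(s)=Re-(0,n/R,n/R,\rho s,-\rho s)'$, which has $(v_1,v_2)=(0,R)$ and $(\sigma_1,\sigma_2)=(1,s)$. At state 0, the images of $U(0,1)$, $U(1,1)$, $W(1)$, $W(0)$ take the values $0,x,x,R$ for some $x$. Either the first two or the last two differ by at least $R/2$, so $L\ge R/(4\rho)$.

The final claim is Lemma 3.1. □

Case 1 is a converse to the constant-mixing theorem [5, Thm. 3.7]. Among rules that weight two classifiers by their mean squared errors alone, only those that are constant on positive errors can converge for all populations and problems.

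### 3.7 Range-based Mixing

Theorem 3.11 shows that a safe accuracy-based rule needs different information. Let each classifier record, in place of its error, the extremes $l_k=\min_{j\in S_k}V(j)$ and $u_k=\max_{j\in S_k}V(j)$. Both are found in the sweep that computes $v_k$. Define

$$\underline V(i)=\max_{k\in M(i)}l_k,\qquad\overline V(i)=\min_{k\in M(i)}u_k,$$

so that $\underline V\le V\le\overline V$. Any rule with the properties that were hoped for in $\mathcal C$ has to respect these bounds.

**Lemma 3.12.** *If a mixing operator $\mathcal A$ is increasing and defers to exact classifiers, then $\underline V\le\mathcal AV\le\overline V$ for all $V$.*

*Proof.* For $k\in M(i)$, the componentwise minimum $W=\min(V,l_ke)$ is constant on $S_k$. Hence $\mathcal A_iV\ge\mathcal A_iW=l_k$. The upper bound is symmetric. □

This suggests starting from any constant mixing weights $\bar\psi_k(i)$, and making the smallest correction that respects the bounds:

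$$\mathcal B_iV=\min\Big\{\overline V(i),\;\max\Big\{\underline V(i),\sum_{k\in M(i)}\bar\psi_k(i)v_k\Big\}\Big\}.$$

Clipping between increasing operators is familiar from mathematical morphology [12], and interval bounds on aggregated values appear in [7].

**Theorem 3.13.** *For every population, $\mathcal B$ is an increasing mixing operator that defers to exact classifiers. For every problem and every $\gamma<1$, the iteration $\tilde V_{t+1}=\mathcal BT\tilde V_t$ converges at rate $\gamma$. Its fixed point satisfies*

$$\|\tilde V^*-V^*\|_\infty\le\frac1{1-\gamma}\,\max_{i\in S}\;\min_{k\in M(i)}\;\max_{j,j'\in S_k}|V^*(j)-V^*(j')|,$$

*where $V^*=TV^*$ is the optimal value function.*

*Proof.* If clipping raises the constant mixture, it raises it to some $l_k\le v_k$ with $k\in M(i)$. If it lowers it, it lowers it to some $u_k\ge v_k$. So $\mathcal B_iV$ is a convex combination of the matching predictions.

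Minima, maxima and fixed averages are increasing and commute with shifts, and hence the same holds for $\mathcal B$. It is therefore a non-expansion, and $\mathcal BT$ is a contraction with modulus $\gamma$.

Both $\mathcal B_iV$ and $V(i)$ lie in $[l_k,u_k]$ for every $k\in M(i)$, so

$$|\mathcal B_iV-V(i)|\le\min_{k\in M(i)}(u_k-l_k).$$

In particular, $\mathcal B$ defers to exact classifiers. The error bound follows by inserting this estimate into

$$\|\tilde V^*-V^*\|_\infty\le\gamma\|\tilde V^*-V^*\|_\infty+\|\mathcal BV^*-V^*\|_\infty.\qquad\square$$

The corresponding bounds for fixed aggregation [9, 13] involve the largest variation of $V^*$ over any aggregate. Here only the best classifier at each state counts, although the algorithm is not told which one that is. Adding over-general classifiers therefore never weakens the bound.

## 4 Conclusion

We have shown that the conjecture of [5] is false, and that LCS Value Iteration with accuracy-based mixing can fail to converge at any positive discount factor. It does converge below a critical discount factor that depends only on the mixing exponent and on the size and overlap of the classifiers. The restriction comes from the use of mean squared errors, and it disappears if accuracy is expressed through the range of the matched values.

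The critical value is exact for $\nu\le\frac12$ and for $\nu=1$, $m=2$. For the remaining parameters we have determined it up to absolute constants, and asymptotically in the overlap, but its exact value remains open. The thresholds describe the worst case, so an individual problem may converge at larger discount factors. Our results concern fixed populations and exact updates. Extending range-based mixing to Q-Learning would require the extremes to be estimated from noisy samples, which we leave for future work.

## A A Power Sum Inequality

This appendix supplies the inequality used in item 2 of Lemma 3.6. Extremal problems for power sums of this kind have been studied before, and the reduction to two distinct values is a standard Lagrange argument. We include the proof for completeness.

**Lemma A.1.** *Let $0<\alpha<1$ and $m\ge2$. For a probability vector $\psi\in\mathbb R^m$, put $A=\sum_k\psi_k^{1+\alpha}$ and $B=\sum_k\psi_k^{1-\alpha}$. Then*

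$$AB\le1+(m-1)^\alpha\max_{0\le h\le1}h^{1+\alpha}(1-h)^{1-\alpha}.$$

*Proof.* Let $\psi$ maximise $AB$. It has no zero coordinate, because moving mass $\delta$ to one would raise $B$ by $\delta^{1-\alpha}-O(\delta)$ and change $A$ by only $O(\delta)$. By the Lagrange condition, the function

$$\varphi(x)=(1+\alpha)Bx^\alpha+(1-\alpha)Ax^{-\alpha}$$

takes the same value at all coordinates. Its derivative has a single zero, at which it changes from negative to positive. Hence the coordinates take at most two values. If there are two, then $\varphi'(x)>0$ at the larger value $x$.

This larger value cannot occur twice, because replacing $x,x$ by $x+\delta,x-\delta$ would raise $AB$ by $\varphi'(x)\delta^2+o(\delta^2)$. So one coordinate is some $h\in[1/m,1)$, and all others equal $(1-h)/(m-1)$. With $\tau=\big((m-1)h/(1-h)\big)^\alpha\ge1$, we get

$$AB=h^2+(1-h)^2+h(1-h)(\tau+1/\tau)\le1+h(1-h)\tau,$$

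and $h(1-h)\tau=(m-1)^\alpha h^{1+\alpha}(1-h)^{1-\alpha}$. □

## B Two Matching Classifiers

Here we prove item 4 of Lemma 3.6, namely that $\Delta\le1+R$ when $\nu=1$ and $M(i)=\{1,2\}$.

Formula (3) is unchanged when $V$ is multiplied by a positive constant, so we may assume that $\sigma_1^2+\sigma_2^2=1$. Then $\psi_1=\sigma_2^2$ and $\psi_2=\sigma_1^2$. Put

$$s=2\sigma_1\sigma_2,\qquad\delta=\psi_1-\psi_2,\qquad \eta=\sqrt{\psi_1\mu_1^2+\psi_2\mu_2^2}.$$

Then $s^2=4\psi_1\psi_2=1-\delta^2$ and $\eta\le1$. By (4),

$$\Delta=\psi_1\mu_1+\psi_2\mu_2+sRXY,\qquad X=\frac{\sigma_1a_1-\sigma_2a_2}R,\quad Y=\sigma_2b_1-\sigma_1b_2.$$

The factors $X$ and $Y$ depend on the same unit vectors $z_k$, so we bound them jointly. We have $X+Y=\langle f_1,z_1\rangle_1-\langle f_2,z_2\rangle_2$, where

$$f_1=\frac{\sigma_1}R\zeta_1+\sigma_2(H-\mu_1e),\qquad f_2=\frac{\sigma_2}R\zeta_2+\sigma_1(H-\mu_2e).$$

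Using $\|\zeta_k\|_k\le R$, $\|H-\mu_ke\|_k^2\le1-\mu_k^2$ and $\langle\zeta_k,H-\mu_ke\rangle_k=H(i)-\mu_k\le1-\mu_k$, we obtain

$$\|f_k\|_k^2\le1-\psi_k\mu_k^2+\frac sR(1-\mu_k).$$

Therefore

$$XY\le\frac{(X+Y)^2}4\le\frac{\|f_1\|_1^2+\|f_2\|_2^2}2\le1-\frac{\eta^2}2+\frac s{2R}(2-\mu_1-\mu_2).$$

Since $\psi_1-s^2/2=\delta\psi_1$ and $\psi_2-s^2/2=-\delta\psi_2$, substitution gives

$$\Delta\le sR\Big(1-\frac{\eta^2}2\Big)+s^2+\delta(\psi_1\mu_1-\psi_2\mu_2).$$

Now $s\le1$, and $|\psi_1\mu_1-\psi_2\mu_2|\le\eta$ by the Cauchy–Schwarz inequality. Using also $R\ge1$, we conclude that

$$\Delta\le1+R-\frac{R\eta^2}2+|\delta|\eta-\delta^2\le1+R-\frac{R\eta^2}2+\frac{\eta^2}4\le1+R.\qquad\square$$
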